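# The Memory Cost of Adaptive Discretization against an Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zooming algorithms for Lipschitz bandits beat the worst-case regret when few arms are near-optimal. For stochastic rewards they can run in logarithmic space. The adversarial zooming algorithm of Podimata and Slivkins uses polynomial space, and they asked for the optimal balance between space and regret.

We determine this balance up to logarithmic factors. On $[0,1]^d$, with $S\ge\mathrm{polylog}(T)$ bits and adversarial zooming dimension $z\in(0,d]$, the minimax regret is
$$\widetilde\Theta\Big(T^{\frac{z+1}{z+2}}+T^{\frac{d+1}{d+2}}\,S^{-\frac{d-z}{z(d+2)}}\Big).$$
One algorithm attains this rate without knowing $z$, and the characterization extends to every growth pattern of the near-optimal sets. Zooming against an adversary thus needs exponentially more memory than stochastic zooming, even if the rewards change only once. In contrast, polylogarithmic space suffices to attain the worst-case adversarial rate and the stochastic zooming rate simultaneously. The tradeoff also holds for dynamic pricing with Lipschitz demand.

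## 1 Introduction

In a Lipschitz bandit problem, the arms form a metric space and nearby arms have similar mean rewards. On the cube $[0,1]^d$, a finite-armed algorithm run on a uniform grid has regret $\widetilde O(T^{(d+1)/(d+2)})$, which is optimal in the worst case. *Adaptive discretization*, or zooming, refines the grid only around promising arms. It replaces $d$ by an instance-dependent dimension $z\le d$.

Podimata and Slivkins (2021) carried zooming from stochastic to adversarial rewards. Their algorithm stores its whole discretization, which has about $T^{z/(z+2)}$ cells. For stochastic rewards, Zhu and Huang (2025) showed that $O(\log T)$ bits are enough. In the 2025 version of their paper, Podimata and Slivkins propose adapting those techniques to balance space and regret optimally against an adversary.

We find the optimal balance, and it is very different from the stochastic one. With $S$ bits, zooming works down to the first scale at which $S$ cells are near-optimal. Below that scale, nothing beats a uniform grid.

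**Problem Statement.** The arms are $[0,1]^d$ with the $\ell_\infty$ metric, where $d$ is a constant. The horizon $T$ is known. Before round 1, an adversary fixes independent random reward functions with values in $[0,1]$ and 1-Lipschitz means $\mu_1,\dots,\mu_T$. In round $t$ the algorithm plays an arm $x_t$ and sees only its reward. Regret is
$$R(T)=\max_x\sum_{t\le T}\big(\mu_t(x)-\mu_t(x_t)\big).$$

An algorithm *uses $S$ bits* if the state it carries between rounds takes at most $2^S$ values. Within a round it may use the round number and fresh randomness. Our algorithms randomly round each reward to $\{0,1\}$, so we may assume Bernoulli rewards.

**Zooming Profiles.** Let $r_k=2^{-k}$. The dyadic cubes of side $r_k$ partition the arms, and we call them *cells of depth $k$*. Following Podimata and Slivkins, define the adversarial gap and the near-optimal sets:
$$\mathrm{Gap}_t(x)=\frac1t\max_y\sum_{s\le t}\big(\mu_s(y)-\mu_s(x)\big),$$
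$$\mathcal A_k=\{x:\ \mathrm{Gap}_t(x)\le r_k\text{ for some }t\in[r_k^{-2},T]\}.$$

A *profile* is an integer sequence $N$ with $N_0=1$ and $N_k\le N_{k+1}\le2^dN_k$. Fix a constant $\gamma\ge300^d$. An instance *has profile $N$* if each $\mathcal A_k$ meets at most $\gamma N_k$ cells of depth $k$. It has *adversarial zooming dimension at most $z$* if it has profile $N_k=\lceil2^{zk}\rceil$.

The original definition uses realized rewards, a finite representative set of arms, and a polylogarithmic factor in the gap threshold. Such a factor changes $\gamma$ only polylogarithmically.

**Our Results.** We characterize the minimax regret for every profile and every memory budget, up to logarithmic factors in regret and memory. The formula in the abstract is one case. Three consequences stand out.

- For $0<z<d$, regret $\widetilde O(T^{(z+1)/(z+2)})$ requires $\widetilde\Omega(T^{z/(z+2)})$ bits. The space used by Podimata and Slivkins is therefore essentially optimal.
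- Smaller budgets still help. For $d=1$ and $z=1/2$, the optimal regret is $T^{2/3}S^{-1/3}$ until it reaches $T^{3/5}$.
- Memory can have a threshold effect. Consider instances with $n\le T^{d/(d+2)}$ peaks, meaning $N_k=\min(2^{dk},n)$. Then $\widetilde O(n)$ bits give regret $\widetilde O(\sqrt{nT})$, while $n$ bits force the full worst-case regret $\Omega(T^{(d+1)/(d+2)})$.

Adversarial zooming implies two guarantees at once: the worst-case rate on all instances, and the zooming rate on stochastic ones. We show that this pair of guarantees needs only polylogarithmic space. The memory cost comes from the instances in between.

**Challenges and Techniques.** A stochastic algorithm can forget which regions are good, because it can measure them again. An adversary can erase this evidence. Our lower bound displays many peaks, removes them, and hides a small bump where one of them stood.

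Our algorithm separates earning reward from deciding where to zoom. A small-space subroutine earns reward on a discretization too large to store. A second subroutine measures how far each stored cell lags behind the algorithm. Measuring a bad cell precisely would be too costly, but an estimate within a constant factor is cheap and sufficient. Cells that do not fit in memory are refined uniformly.

The polylogarithmic-space result needs a test that detects an improvement of any arm, without remembering any gaps, at no more than the stochastic zooming cost. We use randomly shifted depth-first sweeps, and show that an arm with positive total excess cannot keep evading them.

### 1.1 Related Work

**Lipschitz Bandits.** Uniform discretization is due to Kleinberg and Leighton (2003) and Kleinberg (2004). Stochastic zooming is due to Kleinberg, Slivkins and Upfal (2019) and Bubeck et al. (2011). From Podimata and Slivkins we take the adversarial gap and two algorithmic ideas: children inherit their parent's statistics, and a region is refined at most once per doubling of time. The space bounds of Zhu and Huang (2025) and the memory–batch tradeoffs of Lyu and Huang (2026) concern stochastic rewards.

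**Memory-Bounded Learning.** For experts with full feedback, see Srinivas et al. (2022), Peng and Zhang (2023), and Peng and Rubinstein (2023). For $K$-armed adversarial bandits in polylogarithmic space, Braverman et al. (2026) obtain regret $\widetilde O(KT^{2/3})$. Brukhim, Cesa-Bianchi and Ciliberto (2026) obtain $\widetilde O(K^{1/3}T^{2/3})$, and Xing et al. (2026, Appendix D) also study this problem. These works address worst-case regret.

We need a $\widetilde O(\sqrt{KT})$ algorithm of this kind as a subroutine (Lemma 2.2). We claim no novelty for that statement, and prove it only to be self-contained. The proof borrows the dyadic schedule, random filters and passive experts of Peng and Rubinstein.

**Other Tools.** Our lower bound combines the bandit argument of Auer et al. (2002) with the standard information bound for the index problem (see Kremer, Nisan and Ron, 1999). Running a stochastic algorithm until a test fails is the strategy of Bubeck and Slivkins (2012).

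### 1.2 Paper Organization

Section 2 gives the algorithm and Section 3 states the theorems. Sections 4–6 prove them, and Section 7 treats dynamic pricing. The appendices contain a concentration bound and the two subroutines.

Throughout, $L=100\lceil\log_2T\rceil$. We take $T$ large enough that $L$ exceeds all constants, which may depend on $d$ and $\gamma$. "With high probability" (w.h.p.) refers to an intersection of events that each fail with probability at most $2e^{-L}$. We use fewer than $T^{50}$ such events, so they all hold with probability at least $1-1/T$.

## 2 Our Algorithm: Zooming with Bounded Memory

The first subroutine is a variant of EXP3.P. It chooses among *slots*, whose contents may change over time.

**Lemma 2.1 (Tracker).** *Let $\kappa\le T^2$ and $T^{-3}\le\eta\le1/(4\kappa)$. There is an algorithm for $\kappa$ slots, using $O(\kappa L)$ bits, that draws a slot from a distribution $\pi_t$ and sees a Bernoulli reward. The slot means $m_t(i)$ may depend on everything that precedes the draw. For an interval $I$ of rounds, put*
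$$\Delta_I(i)=\sum_{t\in I}\big(\langle\pi_t,m_t\rangle-m_t(i)\big),\qquad e_I=\kappa\eta|I|+L/\eta.$$
*W.h.p.:*

*(a) $\Delta_I(i)\ge-O(e_I)$ for all $I$ and $i$.*

*(b) At the end of its run $I$, the algorithm outputs numbers $b(i)\ge0$ with*
$$\tfrac23b(i)-O(e_I)\le\Delta_I(i)\le2b(i)+O(e_I).$$

**Lemma 2.2 (Scout).** *Consider $n\le T$ rounds and $K\le T^2$ arms with $O(L)$-bit names, whose means are fixed in advance. Given the ability to sample a uniform arm, there is an algorithm that uses $O(L^{15})$ bits and w.h.p. has regret $O(L^{15}\sqrt{Kn})$.*

The main algorithm has one parameter $S\ge1$. It stores a tree of cells with two kinds of leaves.

- A *tracked* leaf $u$ stores a number $D(u)$, its *deficit*.
- A *blind* leaf stores a depth, and represents its own uniform subdivision into cells of that depth.

The *active cells* are the tracked leaves together with the cells of these subdivisions. They partition the arms. Initially the root is a tracked leaf with deficit 0.

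**Algorithm 1.** Phase $j=0,1,\dots$ has $n_j=2^j$ rounds, and the last phase may be cut short. Let $K_j$ be the number of active cells in phase $j$, and let $E_j=L^{16}\sqrt{n_jK_j}$.

1. Start a fresh Scout on the centers of the active cells. Start a fresh Tracker with one slot for the center of each tracked leaf, and one extra slot. With $\kappa$ slots in all, use $\eta=1/(4\max\{\kappa,\sqrt{\kappa n_j}\})$.
2. In each round, Scout proposes an arm $a_t$, which is put in the extra slot. Tracker then proposes an arm $a'_t$. A fair coin decides which proposal is played. That subroutine receives the reward, and the other receives 0.
3. At the end of the phase, add Tracker's output $b_j(u)$ to $D(u)$ for each tracked leaf $u$. Call an active cell of side $r$ *ripe* if $rn_j\ge E_j$.
4. Increase by one the subdivision depth of each blind leaf whose active cells are ripe.
5. A tracked leaf $u$ of side $r$ *passes* if it is ripe and $D(u)\le2Lrn_j$. Process the passing leaves one at a time. If fewer than $SL^{d+1}$ cells of $u$'s depth have children in the tree, add $u$'s children as tracked leaves with deficit $D(u)$. Otherwise make $u$ blind, subdivided into its children.

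Each active cell is split at most once per phase. So the tree has at most $L$ levels and $O(SL^{d+2})$ leaves. The algorithm uses $O(SL^{d+3}+L^{15})$ bits.

## 3 Our Results

Let $k_S$ be the first depth with $N_k\ge S$, or $\infty$ if there is none. The *effective profile* follows $N$ down to depth $k_S$ and then grows like a uniform grid:
$$N^S_k=\begin{cases}N_k,&k\le k_S,\\ N_{k_S}\,2^{d(k-k_S)},&k>k_S.\end{cases}$$
The *critical scale* $\rho_S$ is the largest $r_k$ with $N^S_k\ge r_k^2T$.

**Theorem 3.1.** *Algorithm 1 uses $\widetilde O(S)$ bits. For every profile $N$ and every instance with that profile, w.h.p. $R(T)\le\widetilde O(\rho_ST)$. The algorithm does not know $N$.*

**Theorem 3.2.** *For every profile $N$ and every algorithm using $S\ge1$ bits, some instance with profile $N$ has $\mathbb E R(T)\ge\Omega(\rho_ST)$. In this instance the means change only once, and a single arm is optimal in every round.*

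**Corollary 3.3.** *Fix $z\in(0,d]$. With $S\ge L^{d+16}$ bits, the minimax expected regret over instances of adversarial zooming dimension at most $z$ is*
$$\widetilde\Theta\Big(T^{\frac{z+1}{z+2}}+T^{\frac{d+1}{d+2}}\,S^{-\frac{d-z}{z(d+2)}}\Big).$$

*Proof.* Here $N_k^S=\Theta(\max\{r_k^{-z},\,S^{1-d/z}r_k^{-d}\})$. Hence
$$\rho_S=\Theta\big(\max\{T^{-1/(z+2)},\ (S^{1-d/z}/T)^{1/(d+2)}\}\big).$$
Apply Theorem 3.2 with $S$, and Theorem 3.1 with parameter $S/L^{d+4}$. ∎

An instance is *stochastic* if $\mu_t$ does not depend on $t$.

**Theorem 3.4.** *There is an algorithm using $O(L^{15})$ bits that w.h.p. has*

*(a) regret $\widetilde O(T^{(d+1)/(d+2)})$ on every instance, and*

*(b) regret $\widetilde O(\rho_\infty T)$ on every stochastic instance with profile $N$. For dimension $z$ this is $\widetilde O(T^{(z+1)/(z+2)})$.*

## 4 Regret Analysis

We prove Theorem 3.1. Define the algorithm's lead over an arm $x$ in phase $j$ as
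$$\delta_j(x)=\sum_{t\in\text{phase }j}\big(\mu_t(x_t)-\mu_t(x)\big).$$
Both $K_j$ and $E_j$ are nondecreasing. Only ripe cells are split, so
$$\text{a cell of side }r\text{ is split after phase }j\quad\Longrightarrow\quad K_{j+1}\le2^dK_j\le2^dr^2n_j.\tag{4.1}$$
In particular, $K_j\le2^dn_j$ for all $j$.

**Part I: One Phase.**

**Lemma 4.1.** *W.h.p., the center $y$ of each cell active in phase $j$ has $\delta_j(y)\ge-E_j$. If the cell is a tracked leaf $u$, then*
$$\tfrac12b_j(u)-E_j\le\delta_j(y)\le4b_j(u)+E_j.$$

*Proof.* Write $\lesssim$ and $\approx$ for relations that hold up to an additive $O(L^{15}\sqrt{n_jK_j})$. Let $A$, $A'$ and $G$ be the sums over the phase of $\mu_t(a_t)$, $\mu_t(a'_t)$ and $\mu_t(y)$.

Condition on the earlier phases. Scout's arm set is then fixed, and each subroutine sees Bernoulli rewards with means $\mu_t/2$. Lemma 2.2 gives $G\lesssim A$. Lemma 2.1(a) for the extra slot, with Lemma A.1, gives $A\lesssim A'$. Lemma A.1 also gives
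$$\delta_j(y)\approx\tfrac12(A-G)+\tfrac12(A'-G).$$
This proves the first claim.

For a tracked leaf, the quantity $\Delta$ of Lemma 2.1 satisfies $\Delta\approx(A'-G)/2$. Therefore $\Delta\lesssim\delta_j(y)\lesssim2\Delta$, and Lemma 2.1(b) gives the second claim. ∎

**Part II: Deficits Pay for Discretization.** Fix an arm $x$. Let $w_i$ be $n_i$ times the side of the active cell containing $x$ in phase $i$. Replacing $x$ by the center of that cell changes $\delta_i$ by at most $w_i/2$.

Let $b_i=b_i(u)$ if $x$ lies in a tracked leaf $u$ during phase $i$, and $b_i=0$ otherwise. Put $D_j=\sum_{i\le j}b_i$. While $x$ is in a tracked leaf, $D_j$ is the deficit of that leaf.

**Lemma 4.2.** *For every $x$ and $j$, we have $\sum_{i\le j}\delta_i(x)\ge-2LE_j$.*

*Proof.* If the cell of $x$ is split after phase $i$, then $w_{i+1}=w_i$. Otherwise $w_{i+1}=2w_i$, and either $w_i<E_i$ or $D_i>2Lw_i$. Since $w_0=1$, induction gives $w_i\le2E_j+D_j/L$ for all $i\le j$. There are at most $L$ phases, so Lemma 4.1 yields
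$$\sum_{i\le j}\delta_i(x)\ge\frac{D_j}2-LE_j-\frac L2\Big(2E_j+\frac{D_j}L\Big)=-2LE_j.\qquad∎$$

**Part III: Only Near-Optimal Cells Pass.**

**Lemma 4.3.** *At most $O(L^dN_k)$ cells of depth $k$ ever pass.*

*Proof.* Suppose a cell $u$ of depth $k$ passes after phase $j$, which ends at time $t\ge n_j$. Take $x\in u$. This arm has been in a tracked leaf in every phase so far. Also, $w_i$ is nondecreasing, $E_j\le w_j$, and $D_j\le2Lw_j$. By Lemma 4.1,
$$\sum_{i\le j}\delta_i(x)\le4D_j+LE_j+Lw_j/2\le10Lw_j.$$
Apply Lemma 4.2 to the best arm on $[1,t]$ and subtract. This gives $\mathrm{Gap}_t(x)\le12Lr_k$. Ripeness gives $t\ge r_k^{-2}$.

Let $\ell=\lceil\log_2(12L)\rceil$. If $k\ge\ell$, then $u\subseteq\mathcal A_{k-\ell}$, so there are at most $2^{d\ell}\gamma N_{k-\ell}$ such cells. If $k<\ell$, there are fewer than $2^{d\ell}$ cells of depth $k$ in all. ∎

**Part IV: The Final Bound.** For $k<k_S$ we have $N_k<S$. By Lemma 4.3, the cap $SL^{d+1}$ is never reached at these depths. So no leaf of depth below $k_S$ becomes blind, and every split at such a depth comes from passing.

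It follows that $O(L^dN_k)$ cells of depth $k\le k_S$ are ever active. Each deeper active cell descends from one of those at depth $k_S$. Thus, for every $k$, only $O(L^dN_k^S)$ cells of depth $k$ are ever active.

Take $k$ with $r_k=2\rho_S$, so that $N_k^S<r_k^2T$. If any cell of depth at least $k$ is split, then by (4.1) there are at most $2^dr_k^2T$ active cells just after the last such split. All later splits create cells of depth at most $k$. Hence, in the last phase $j$,
$$K_j\le2^dr_k^2T+O(L^{d+1}N_k^S)=\widetilde O(\rho_S^2T).$$
Lemma 4.2 gives $R(T)\le2LE_j=\widetilde O(\rho_ST)$, proving Theorem 3.1. ∎

## 5 The Lower Bound

We prove Theorem 3.2. Write $\rho_S=r_m$, and put $h=\min(m,k_S)$ and $\varepsilon=r_m/16$.

**The Instance.** For each $k\le h$, select $N_k$ cells of depth $k$, each inside a selected cell of the previous depth. This is possible because $N_k\le2^dN_{k-1}$. The *sites* are the centers of the depth-$(m+3)$ cells inside the selected depth-$h$ cells. The number of sites is
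$$Q=8^dN_m^S\ge\max\{8,\ 2048\,\varepsilon^2T\}.$$
The open balls of radius $\varepsilon$ around the sites are disjoint.

If $k_S\le m$, let $\Theta$ contain one independent uniform site from each selected depth-$h$ cell. Otherwise let $\Theta$ contain all sites. Draw $\theta$ uniformly from $\Theta$. In both cases, $\theta$ is uniform over the sites. Rewards are Bernoulli with means
$$\mu_t(x)=\begin{cases}\frac12-\frac14\,\mathrm{dist}(x,\Theta),&t\le\lceil T/2\rceil,\\[2pt] \frac12+\frac14\big(\varepsilon-\|x-\theta\|_\infty\big)_+,&t>\lceil T/2\rceil.\end{cases}$$

The arm $\theta$ is optimal in every round. So $\mathrm{Gap}_t(x)\ge\mathrm{dist}(x,\Theta)/8$ for all $t$, and $\mathcal A_k$ lies within distance $8r_k$ of $\Theta$. For every $k$, the set $\Theta$ meets at most $8^dN_k$ cells of depth $k$. Thus $\mathcal A_k$ meets at most $19^d8^dN_k\le\gamma N_k$ of them, and the instance has profile $N$.

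**What the Algorithm Remembers.** Let $\sigma$ be the state after round $\lceil T/2\rceil$. If $k_S>m$, then $\sigma$ is independent of $\theta$.

Otherwise $\Theta=\{\theta_1,\dots,\theta_{N_h}\}$, where the $\theta_i$ are independent and $N_h\ge S$. The index of $\theta$ is independent of $(\sigma,\Theta)$. The mutual information therefore satisfies
$$I(\sigma;\theta)=\frac1{N_h}\sum_iI(\sigma;\theta_i)\le\frac{H(\sigma)}{N_h}\le\ln2.$$
In both cases, by Pinsker's inequality, the law of $(\sigma,\theta)$ is within total variation $\sqrt{(\ln2)/2}<0.6$ of the product of its marginals.

**The Second Half.** Let $T'=\lfloor T/2\rfloor$. Let $n_\theta$ count the second-half plays in the ball around $\theta$. Fix a starting state, and let $\mathbb E_0$ refer to a second half in which all means are $1/2$.

The Kullback–Leibler divergence between this null experiment and the one with a bump at $\theta$ is at most $(\varepsilon^2/4)\,\mathbb E_0n_\theta$. Also $\sum_\theta\mathbb E_0n_\theta\le T'$. By Pinsker's and Jensen's inequalities,
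$$\frac1Q\sum_\theta\frac{\mathbb E_\theta n_\theta}{T'}\le\frac1Q+\sqrt{\frac{\varepsilon^2T'}{8Q}}<0.15.$$

This bounds $\mathbb E\,n_\theta/T'$ when $\sigma$ and $\theta$ are independent. The second half depends on the past only through $(\sigma,\theta)$. So under the true law, $\mathbb E\,n_\theta\le0.75\,T'$.

Each second-half play outside the ball loses $\varepsilon/4$, and no round has negative regret. Hence $\mathbb ER(T)\ge\varepsilon T'/16=\Omega(\rho_ST)$, and some fixed $(\Theta,\theta)$ attains this bound. ∎

The proof applies even if the algorithm is shown $\Theta$ during the first half.

## 6 Best of Both Worlds in Polylogarithmic Space

We prove Theorem 3.4. The algorithm runs a stochastic search together with a test. If the test raises an alarm, it runs Scout on a uniform grid of side about $T^{-1/(d+2)}$ for all remaining rounds. Those rounds contribute $\widetilde O(T^{(d+1)/(d+2)})$ regret.

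For a stochastic instance, let $\mu^*$ be the best mean and let $\rho=\rho_\infty=r_m$. Since $N_m\le\rho^{-d}$, we have $\rho\le T^{-1/(d+2)}$. For $k<m$ we have $r_k^{-2}<T$ and $N_k<4\rho^2T$. The counting step of Lemma 4.3 therefore gives
$$r_k\ge\rho\quad\Longrightarrow\quad\widetilde O(\rho^2T)\text{ cells of depth }k\text{ have a center with gap }O(Lr_k).\tag{6.1}$$

**The Search.** This is a version of the depth-first method of Zhu and Huang. Stage $i=0,1,\dots$ traverses the cells depth-first, down to depth $i$. At a cell of depth $k$, it plays the center $L4^k$ times. It descends if $k<i$ and the average reward is at least $v_{i-1}-4r_k$. Here $v_i$ is the largest average seen at depth $i$ in stage $i$.

On a stochastic instance, w.h.p. each average is within $r_k$ of its mean. By induction, each stage reaches the cell of an optimal arm, and $|v_i-\mu^*|\le2r_i$. So every visited cell of depth $k$ has gap $O(r_k)$. There are at most $L$ stages, so such a cell costs $O(L^2/r_k)$ in total.

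Charge $O(r)$ per round for cells smaller than a cutoff $r$, and count the larger cells. The cutoff $r=n^{-1/(d+2)}$ bounds the regret over $n$ rounds by $O(L^2n^{(d+1)/(d+2)})$. The cutoff $r=\rho$ and (6.1) bound it by $\widetilde O(\rho T)$.

**The Test.** Use phases of length $n=2^j$, and restart the search in each. Let $v$ be the average reward collected in the previous phase. Let $\varepsilon$ and $B$ be the powers of two with
$$L^3n^{-1/(d+2)}\le\varepsilon<2L^3n^{-1/(d+2)},\qquad 2L^3\varepsilon^{-2}\le B<4L^3\varepsilon^{-2}.$$
Then $\varepsilon^{d+2}n\ge L^9$. If $\varepsilon>1/8$, the phase has no test.

Otherwise, raise an alarm if the reward in the first $t$ rounds of the phase ever falls below $vt-2\varepsilon n$. In addition, cut the phase into *atoms* of $B$ rounds, and run the following for each $i$ with $r_i\ge\varepsilon$.

1. Group the atoms into *sweeps* of $2^{di}$ consecutive atoms. Activate each sweep independently with probability $(r_i/\varepsilon)\,2^{di}B/n\le1$.
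2. In an active sweep, draw a uniform string of $di$ bits. Assign to each atom the depth-$i$ cell whose address is the atom's index XOR this string. For $k\le i$, the atoms assigned to a given depth-$k$ cell then form a contiguous *block* of $\ell_k=2^{d(i-k)}B$ rounds.
3. In each round of such a block, *probe* its cell's center with probability $Lr_k^{-2}/\ell_k$. Let $Z$ be the running sum of (reward $-\,v$) over the block's probes, and let $U_k=L/r_k$.
4. If $Z>4U_k$, raise an alarm. If $Z<-200LU_k$, abort the block and all blocks inside it.

The probe probabilities in any round total at most $1/2$, so we make the probes mutually exclusive. A round with no probe advances the search. The test uses $O(L^3)$ bits.

By Lemma A.1 with $\lambda=r_k$, w.h.p. each $Z$ stays within $2U_k$ of the sum of its conditional means. Also, w.h.p. $O(Lr_i/\varepsilon)$ sweeps are active for each $i$.

**Stochastic Instances.** Suppose $|v-\mu^*|\le\varepsilon$. Then $Z\le3U_k$ always, so no block raises an alarm. The abort rule limits the conditional expected regret of a block's probes to $O(LU_k)$. Summing over all blocks, the probes cost $O(L^3\varepsilon^{-d-1})=O(\varepsilon n/L)$.

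The search also costs $O(\varepsilon n/L)$. So the reward test raises no alarm either, and the next value of $v$ is within $O(\varepsilon/L)$ of $\mu^*$. The latter also holds after a phase with no test. By induction, there is never an alarm.

We now bound the cost of the probes more carefully. If a block's center has gap at least $2^d(200L+4)r_k$, the block is aborted by the end of its first sub-block. Such a block starts at most one sub-block. By (6.1) and $\varepsilon\ge\rho$, a sweep therefore starts $\widetilde O(\rho^2T)$ blocks and costs $\widetilde O(\rho^2T/r_i)$. All sweeps together cost $\widetilde O(\rho^2T/\varepsilon)\le\widetilde O(\rho T)$. This proves (b).

**Arbitrary Instances.**

**Lemma 6.1.** *Suppose some arm $x$ has $\sum_t(\mu_t(x)-v)\ge L^3\varepsilon n$ on a prefix of the phase that consists of whole atoms. Then w.h.p. an alarm is raised by the end of the first such prefix.*

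*Proof.* Fix that prefix and $x$. They do not depend on the randomness of this phase. For an atom $a$ in the prefix, let $e_a$ be the average of $\mu_t(x)-v$ over $a$. Put $P=\sum_a(e_a)_+$. Then $P\ge L^3\varepsilon n/B$ and $\sum_a(e_a)_-\le P$.

Atoms with $e_a<8\varepsilon$ contribute at most $P/2$ to $P$. So for some $i$ with $r_i\ge\varepsilon$, at least $P/(32Lr_i)$ atoms have $e_a\in[8r_i,16r_i)$. Fix this $i$.

Call a depth-$k$ block *spoiled* if the sum of $(e_a)_-$ over its atoms in the prefix exceeds $128Lr_k\ell_k/B$. Spoiled blocks contain at most
$$\sum_{k\le i}\frac P{128Lr_k}\le\frac P{64Lr_i}$$
atoms. Hence at least $P/(64Lr_i)$ atoms have $e_a\ge8r_i$ and lie in no spoiled block. Call these atoms *revealing*.

Suppose an active sweep assigns the cell of $x$ to a revealing atom. Every block containing this atom then belongs to a cell containing $x$. Through the end of the atom, each such block has $Z\ge-(128L+3)U_k$, so none is aborted. The atom's own statistic ends at $Z\ge(8-\frac12-2)U_i>4U_i$, which raises an alarm.

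In an active sweep, the cell of $x$ goes to a uniform atom. Sweeps are independent, and their success probabilities sum to at least
$$\frac{r_iB}{\varepsilon n}\cdot\frac P{64Lr_i}\ge\frac{L^2}{64}\ge L.$$
So all of them fail with probability at most $e^{-L}$. ∎

Up to an alarm, every arm therefore has total mean at most $vt+L^3\varepsilon n+B$ over the first $t$ rounds of the phase. Meanwhile the algorithm collects at least $vt-2\varepsilon n-1$. Since $B\le\varepsilon n$, Lemma A.1 shows that the phase contributes $O(L^3\varepsilon n)$ regret. A phase with no test contributes at most $n\le8\varepsilon n$. Summing over phases proves (a). ∎

## 7 Application: Dynamic Pricing

A seller posts a price $x_t\in[0,1]$ and sees whether the buyer accepts it. Buyers' values are independent, with distributions fixed in advance. If $q_t(x)$ is the probability of a sale at price $x$, the mean reward is $xq_t(x)$.

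**Corollary 7.1.** *Theorems 3.1, 3.2 and 3.4 hold with $d=1$ for dynamic pricing in which each $q_t$ is 2-Lipschitz on $(0,1]$. In particular, under the conditions of Corollary 3.3, the minimax regret is*
$$\widetilde\Theta\big(T^{(z+1)/(z+2)}+T^{2/3}S^{-(1-z)/(3z)}\big).$$

*Proof.* For the upper bounds, divide the rewards by 3. This makes the means 1-Lipschitz and changes $\gamma$ by a constant factor.

For the lower bound, take $\mu_t$ from Section 5. For $x\ge\frac12$, set
$$\nu_t(x)=\tfrac14+\tfrac14\big(\mu_t(2x-1)-\tfrac12\big),\qquad q_t(x)=\nu_t(x)/x.$$
For $0<x<\frac12$, set $q_t(x)=q_t(\frac12)$. Since $|\nu_t'|\le\frac18<\frac3{16}\le\nu_t$, the function $q_t$ is nonincreasing. It is 2-Lipschitz with values in $[\frac3{16},0.51]$, so it is a valid demand curve.

Let $\Theta'$ be the image of $\Theta$ under $x\mapsto(1+x)/2$. Then $\mathrm{Gap}_t(x)\ge\mathrm{dist}(x,\Theta')/16$, so $\mathcal A_k$ meets at most $35\cdot8N_k\le\gamma N_k$ cells. In the second half, a play inside the bump contributes divergence at most $\varepsilon^2/4$. A play outside it contributes none and loses at least $\varepsilon/16$. The rest of Section 5 applies unchanged. ∎

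## 8 Conclusion

To benefit from zooming against an adversary, an algorithm must remember where the near-optimal arms are. The effective profile measures the cost of forgetting, up to logarithmic factors that we have not tried to optimize.

Our results assume an oblivious adversary and two-sided Lipschitz means. They leave open the tradeoff for adaptive adversaries and for pricing with arbitrary demand. We also do not know whether small space suffices when the near-optimal arms of all time windows, rather than only of prefixes, form a small set.

## A Probability Tools

We use a standard Freedman-type bound. Here $\mathbb E_t$ conditions on the past.

**Lemma A.1.** *Let $Y_t$ be adapted, with $|Y_t|\le1/\lambda$. W.h.p., for every interval $I$,*
$$\Big|\sum_{t\in I}(Y_t-\mathbb E_tY_t)\Big|\le\lambda\sum_{t\in I}\mathbb E_tY_t^2+L/\lambda.$$

*Proof.* Since $e^s\le1+s+s^2$ for $s\le1$, we have $\mathbb E_te^{\pm\lambda Y_t}\le\exp(\pm\lambda\mathbb E_tY_t+\lambda^2\mathbb E_tY_t^2)$. Iterate over $t\in I$ and apply Markov's inequality. ∎

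In the remaining appendices, increments of stored real numbers are rounded down to multiples of $1/T$. This changes any sum by at most 1, and each stored number takes $O(L)$ bits.

## B Tracker: Proof of Lemma 2.1

We combine the ideas of EXP3.P and EXP3.S (Auer et al., 2002). Keep positive integer weights, initially 1, and let $p_t$ be their normalization. Draw a slot from $\pi_t(i)=(1-2\kappa\eta)p_t(i)+2\eta$ and observe its reward $g_t$. Set
$$\hat g_t(i)=\frac{g_t\mathbf 1\{i\text{ is drawn}\}}{\pi_t(i)},\qquad\tilde g_t(i)=\hat g_t(i)+\frac{3\eta}{\pi_t(i)},\qquad W_t=\sum_ip_t(i)e^{\eta\tilde g_t(i)}.$$
The new weight of slot $i$ is $\lceil\kappa T\,p_t(i)e^{\eta\tilde g_t(i)}/W_t\rceil$. Therefore
$$p_t(i)\ge\frac1{\kappa(T+1)},\qquad p_{t+1}(i)\ge\frac{p_t(i)e^{\eta\tilde g_t(i)}}{(1+1/T)W_t}.$$
Telescoping gives $\eta\sum_I\tilde g_t(i)\le\sum_I\ln W_t+L$.

We have $\eta\tilde g_t(i)\le1$ and $p_t\le(1+4\kappa\eta)\pi_t$. Hence
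$$\frac{\ln W_t}\eta\le\langle p_t,\tilde g_t\rangle+\eta\langle p_t,\tilde g_t^{\,2}\rangle\le g_t+16\kappa\eta+4\eta\sum_i\hat g_t(i).$$
The variable $\eta\sum_i\hat g_t(i)$ lies in $[0,1]$ and has mean at most $\kappa\eta$. Apply Lemma A.1 to it with $\lambda=1$, and to $g_t$ and $\hat g_t(i)$ with $\lambda=\eta$. Writing $V=\sum_I\eta/\pi_t(i)$, we get
$$\sum_I\hat g_t(i)+3V\le\sum_I\langle\pi_t,m_t\rangle+O(e_I),\qquad\Big|\sum_I\big(\hat g_t(i)-m_t(i)\big)\Big|\le V+L/\eta.$$
Together these give $2V\le\Delta_I(i)+O(e_I)$, which proves (a).

They also show that $\sum_I(g_t-\hat g_t(i))$ differs from $\Delta_I(i)$ by at most $V+O(e_I)\le\Delta_I(i)/2+O(e_I)$. Let $b(i)$ be the positive part of this sum. This proves (b). ∎

## C Scout: Proof of Lemma 2.2

Let $\varepsilon=L^{15}\sqrt{K/n}$. We may assume $\varepsilon\le1$, as otherwise the claim is trivial. Set
$$M=L^7,\quad p=\frac1{2M},\quad\eta=\frac\varepsilon{L^3M^2},\quad h_0=\frac1{6\eta},\quad h=\frac{L^2}\eta,\quad H=2Lh,\quad\Gamma=3KL^2H.$$
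A subscript $J$ denotes a sum over an interval $J$ of rounds.

### C.1 The Algorithm

Time is divided into *epochs*, and $8M$ consecutive epochs form an *era*. Each epoch starts afresh, with its clock at 0. Only a list of *tenured* arms is carried over, and this list is emptied between eras.

**The base.** Run Tracker with $9M^2$ slots and rate $\varepsilon/(LM^2)$, and call it the *base*. Each tenured arm occupies a slot. Unused slots hold a fixed arm. Let $\beta_t$ be the expected reward of the base's proposal.

With probability $1/2$, a round is a *base round*: we play the proposal and give the base its reward. In other rounds the base receives 0. By Lemma 2.1(a), w.h.p.
$$a\text{ occupies a slot throughout }J\quad\Longrightarrow\quad\mu_J(a)-\varepsilon|J|/2-h_0\le\beta_J.\tag{C.1}$$

**Candidates.** At the start of each dyadic time interval with length in $[H,T]$, add $L$ *candidates* with independent uniform arms to a pool. That interval is their *grace period*.

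A candidate stores a score $y\le0$, a credit $P$ and a debit $Q$. Initially $y=-\lceil\ln(p/\eta)/\eta\rceil$ and $P=Q=0$. In each round, the candidate is *tested* (its arm is played) with probability $q=pe^{\eta y}$. Tests and base rounds are mutually exclusive. If neither occurs, we play the base's proposal. With $g$ the observed reward, each candidate computes
$$\hat\alpha=\frac{g\,\mathbf 1\{\text{it is tested}\}}q-2g\,\mathbf 1\{\text{base round}\},\qquad\xi=\hat\alpha+\frac{4\eta}q-\varepsilon,$$
and updates
$$P\leftarrow P+(y+\xi)_+,\qquad Q\leftarrow Q+4\eta/q,\qquad y\leftarrow\min(0,y+\xi).$$

If some credit reaches $8M\Gamma$, the epoch is *complete*, and all arms in the pool receive tenure. Otherwise, evict each candidate whose grace period is over and which has $P<H$ or $Q>6LP$. If the pool ever exceeds $M$ candidates, give up and play arbitrarily.

**Tickets.** For $u\ge1$, let $I_u=[u,u+2^i)$, where $2^i$ is the largest power of two dividing $u$. Let $I_0=[0,\infty)$. Call these intervals *pieces*. If $u'\in I_u$, then $I_{u'}\subseteq I_u$. Each round lies in at most $L$ pieces.

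A candidate born at time $u$ lives through $I_u$, then through the piece that starts where $I_u$ ends, and so on. This gives it at most $L/3$ pieces. At the start of each, if still in the pool, it draws a *ticket*, which wins with probability $1/L$. A winning ticket puts the candidate's arm in the first free slot for the whole piece. Tickets are ordered by time, then by order of birth.

At most $LM$ winners and $8M^2$ tenured arms need slots at any time, so the slots suffice. The algorithm uses $O(M^2L)=O(L^{15})$ bits.

### C.2 What Credits Measure

For a candidate with arm $a$, let $\alpha_t=\mu_t(a)-\beta_t$. Then $\mathbb E_t\hat\alpha=\alpha_t$ and $\mathbb E_t\hat\alpha^2\le2/q$.

We always have $\xi\ge-3$, and $\xi\ge0$ when $q\le\eta$. So $q\ge\eta/2$ throughout. It follows that $|\xi|\le3/\eta$ and $|y|\le L/\eta$. Write $P_I$ and $Q_I$ for the increases of $P$ and $Q$ during $I$.

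**Lemma C.1.** *W.h.p., for every candidate and every interval $I$ in its life:*

*(a) $\big|\alpha_I-\varepsilon|I|-P_I+Q_I\big|\le Q_I/2+h$.*

*(b) There are disjoint intervals $J\subseteq I$ with $\sum_J(\alpha_J-\varepsilon|J|/2-3h_0)\ge P_I-h$.*

*Proof.* (a) The sum $\xi_I=\hat\alpha_I+Q_I-\varepsilon|I|+O(1)$ equals $P_I$ plus the change in $y$. Lemma A.1 with $\lambda=\eta/2$ gives $|\hat\alpha_I-\alpha_I|\le Q_I/4+O(L/\eta)$.

(b) Call a round *high* if it starts with $y\ge-4/\eta$. Credit increases only in high rounds. In these rounds $q\ge p/55$, so $4\eta/q\le\varepsilon/4$. Apply Lemma A.1 to $\hat\alpha\,\mathbf 1\{\text{high}\}$ with $\lambda=\varepsilon p/500$. On any interval $J$ of high rounds it gives $\alpha_J\ge\hat\alpha_J-\varepsilon|J|/4-1/(2\eta)$. Hence
$$\alpha_J-\varepsilon|J|/2-3h_0\ge\xi_J-1/\eta.$$

Consider each maximal run of high rounds in $I$ during which credit increases. Let $J$ be its initial part, through the last increase. At the end of $J$ we have $y=0$, so $\xi_J\ge P_J$. Unless $J$ starts where $I$ does, the preceding round was not high. In that case $J$ starts with $y<-1/\eta$, so $\xi_J\ge P_J+1/\eta$. Summing over the intervals $J$ proves (b). ∎

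### C.3 The Pool Stays Small

**Lemma C.2.** *W.h.p., the pool never exceeds $M$ candidates.*

*Proof.* Consider a window $W=I_u\cap[0,t)$. A *schedule* for a set of tickets is a family of disjoint intervals $J\subseteq W$, each assigned a ticket whose piece contains $J$. Its value is the sum of $\mu_J(a)-\varepsilon|J|/2-h_0$, where $a$ is the assigned ticket's arm. Let $V_W$ denote the best value for a set of tickets. By (C.1), $V_W(\text{winners})\le\beta_W$ if the epoch lasts until $t$.

A ticket's *increment* is the increase in $V_W$ when it is added to the earlier winners. For each window $W$, integer $\theta\in[0,T]$ and $c=2^iH$ with $0\le i<L$, consider two properties of a ticket:

- (i) Its piece is $I_u$, and its arm has $\mu_W(a)\ge\theta$.
- (ii) Its increment is at least $c/(2L)$.

The means are fixed in advance, so both properties are determined before the ticket's coin is tossed. Thus w.h.p., for each property, any $L^2$ consecutive tickets among those with the property include a winner.

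Suppose there has been no overflow before time $t$. Let $X$ be the set of pool members at time $t$ that are past their grace periods and have $P\in[c,2c)$. We show that $|X|\le43L^5$.

Each member of $X$ gained credit at least $c/L$ during one of its pieces. Call its ticket for that piece *big*. Assume $|X|\ge L^3$, and let $s$ be the time of the $L^3$-th big ticket. Among the owners of the first $L^3$ big tickets, some $L^2$ share a piece containing $s$. They then share all later pieces. These at most $L$ pieces cover $[s,t)$, and each later big ticket has its piece inside one of them.

Fix one of these pieces, $I_u$, and let $W=I_u\cap[0,t)$. Consider the first $L^2$ tickets for $I_u$ held by members of $X$. Their owners have $Q\le12Lc$. By Lemma C.1(a), their arms satisfy
$$\mu_W(a)\ge\beta_W+\varepsilon|W|-19Lc.$$
By (i), once these tickets are drawn, the winners already have $V_W\ge\beta_W-20Lc$.

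Now take any later big ticket whose piece is inside $I_u$. Let $J$ range over the intervals that Lemma C.1(b) gives for that piece, truncated at $t$. Start from an optimal schedule for the earlier winners. For each $J$, cut the schedule at both ends of $J$, at cost at most $2h_0$. Delete the part inside $J$, whose value is at most $\beta_J$ by (C.1). Then assign $J$ to the new ticket. The value rises by at least $c/L-h\ge c/(2L)$, so the ticket has property (ii).

The increments of winners add up, and $V_W\le\beta_W$. So at most $40L^2$ later winners have property (ii), and hence at most $41L^4$ later tickets have it. Thus $I_u$ contains the pieces of at most $42L^4$ big tickets, and $|X|\le L^3+42L^5\le43L^5$.

There are at most $L$ values of $c$, and at most $L^2$ candidates are in their grace periods. The pool therefore has at most $43L^6+L^2\le M$ members. ∎

### C.4 An Arm That Beats the Base Is Found

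Fix an arm $a$ and an epoch of length $\tau$. Let $F(t)=\sum_{s<t}(\mu_s(a)-\beta_s-\varepsilon)$.

**Lemma C.3.** *W.h.p., if $F(\tau)>\Gamma$, then $a$ is in the pool at the end of the epoch, and $F(\tau)\le(8M+2)\Gamma$.*

*Proof.* Toss all ticket coins in advance. Call a candidate *passive* if all its coins lose. This has probability at least $2/3$, so w.h.p. every grace period has a passive candidate.

Select the type of each round using one uniform variable. List the base round first, then the tests of non-passive candidates, then the tests of passive ones. Use separate uniform variables for the base's draw and for the reward. Under this coupling, passive candidates affect neither the base nor the non-passive candidates.

Run the base and the non-passive candidates alone, ignoring the rule that ends the epoch, until the horizon or until they overflow. This process agrees with the real one throughout the epoch, and it is independent of the arms of passive candidates. Condition on it and on the ticket coins. Fix any time $\tau$ with $F(\tau)>\Gamma$. We will take a union bound over $\tau$ and $a$.

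For $0\le i\le KL$, let $\lambda_i=i(2LH+1)\le\Gamma$. Let $\sigma_i$ be the last time up to $\tau$ with $F\le\lambda_i$. Since $F$ rises by at most 1 per round, $F(\sigma_{i+1})-F(\sigma_i)\ge2LH$.

Split $[\sigma_i,\sigma_{i+1})$ into at most $L$ dyadic intervals. Let $J_i$ be the first on which $F$ rises by at least $2H$, and let $s_i$ be its start. Then $J_i$ is a grace period, and $F(s_i)\le\lambda_i+2LH\le\Gamma$. By the choice of $\sigma_i$,
$$F(t)-F(s_i)\ge-2LH\qquad\text{for all }t\in[s_i,\tau].\tag{C.2}$$

There are $KL$ intervals $J_i$. With probability at least $1-e^{-L}$, one of them has a passive candidate with arm $a$. By Lemma C.1(a), its credit is at least $H$ at the end of $J_i$. If it then had $Q>6LP$ at some time $t$, the same lemma would give
$$F(t)-F(s_i)\le P-Q/2+h<-2LH,$$
contradicting (C.2). So it is never evicted.

Its credit is at most $8M\Gamma+h$. Hence $F(\tau)\le F(s_i)+8M\Gamma+2h\le(8M+2)\Gamma$. ∎

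### C.5 Regret Bound

**Lemma C.4.** *W.h.p., in an epoch of length $\tau$, the means of the played arms sum to at least*
$$\beta_{[0,\tau)}+4\Gamma\,\mathbf 1\{\text{the epoch is complete}\}-\Gamma-O(\varepsilon\tau).$$

*Proof.* The conditional mean reward in round $t$ is $\beta_t+\sum q\alpha_t$, where the sum is over the pool. Give each candidate the potential $\Psi=q/\eta+pP\ge0$. In one round, $\Psi$ rises by at most
$$\frac q\eta\big(e^{\eta\xi}-1\big)\le q\xi+2\eta q\xi^2,$$
because $\eta\xi\le3$.

Let $Y_t$ be the right-hand side summed over the pool. At most one candidate is tested, so $|Y_t|=O(1)$. Also $\mathbb E_tY_t\le\sum q\alpha_t+O(M\eta)$.

Each candidate starts with $\Psi\le1$, and at most $L^2+2L\tau/H$ candidates are born. In a complete epoch, one of them ends with $\Psi\ge8pM\Gamma=4\Gamma$. So
$$\sum_tY_t\ge4\Gamma\,\mathbf 1\{\text{complete}\}-L^2-2L\tau/H.$$
Apply Lemma A.1 with $\lambda=\Theta(\varepsilon)$ to $Y_t$ and to the means of the played arms. The total error is $O(\varepsilon\tau+L/\varepsilon+L^2)\le O(\varepsilon\tau)+\Gamma$. ∎

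Fix an arm $a$, and set aside the terms $O(\varepsilon\tau)$, which total $O(\varepsilon n)$. By Lemma C.4, the remaining regret against $a$ in an epoch is at most
$$F(\tau)+\Gamma-4\Gamma\,\mathbf 1\{\text{complete}\}.$$

At most one epoch per era has $F(\tau)>\Gamma$. Indeed, $a$ then receives tenure by Lemma C.3, after which (C.1) gives $F\le h_0$. That epoch contributes at most $(8M+3)\Gamma$. Every other complete epoch contributes at most $-2\Gamma$.

A full era therefore contributes at most 0, and the last era contributes $O(M\Gamma)$. The regret is $O(\varepsilon n+M\Gamma)=O(L^{15}\sqrt{Kn})$, proving Lemma 2.2. ∎
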